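\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{model}[theorem]{Model}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\sn}[1]{\|#1\|_\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}

\title{The Minimax Rate of Robust Linear Regression\\ for General Feature Covariance}
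\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression when an oblivious adversary corrupts all but a fraction $\beta$ of $T$ labels. In low dimension the cost of the corruptions is understood: the effective sample size is $\beta T$ without measurement noise and $\beta^2T$ with it. For a general covariance matrix in high dimension, upper bounds are known but the optimal rate is not.

We determine the minimax rate for Gaussian features with \textbf{(i)} any covariance matrix, \textbf{(ii)} any compact convex parameter set and \textbf{(iii)} any noise level $\sigma\ge0$, up to factors of $\log(1/\beta)$. Both sample sizes enter. The error of noiseless regression from $\beta T$ samples acts as additional noise, which is then averaged over $\beta^2T$ samples. For parameters of norm at most $D$ and covariance of trace at most one, the optimal squared prediction error is, up to absolute constants,
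\[
\min\Big\{D^2,\ \frac{D^2}{\beta^{3/2}T}+\frac{\sigma D}{\beta\sqrt T}\Big\}.
\]
Other spectra give every exponent strictly between $1$ and $2$ in place of $3/2$. So even without noise and with unlimited computation, corrupted labels are polynomially more harmful than missing ones. The upper bounds hold for all centered log-concave features, and the displayed rate is attained without knowing the covariance, $\sigma$ or $\beta$.
\end{abstract}

\section{Introduction}

Gross errors in the labels are a basic obstacle to learning from data. What can be done about them depends on how they arise. An \emph{adaptive} adversary inspects the sample before corrupting it, and can in general prevent consistent estimation. An \emph{oblivious} adversary adds corruptions that are independent of the features. Against this adversary, linear regression is consistent for every contamination fraction $\alpha<1$. The question is then quantitative: how much are $T$ samples worth if only a fraction $\beta:=1-\alpha$ of them is clean?

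For Gaussian features in low dimension there are two answers. Without measurement noise, $\Theta(d/\beta)$ samples determine the parameter, just as if the learner were told which labels are clean \citep[see][]{DGKLP}. With noise of variance $\sigma^2$, the optimal squared error is of order $\sigma^2d/(\beta^2T)$ once $T\gtrsim d/\beta^2$ \citep{DNS}. Neither answer applies to a high-dimensional model whose covariance matrix $\Sigma$ has many small eigenvalues. \citet{NWL} obtained the first guarantee for a general $\Sigma\succeq0$. For centered features of norm at most $1$ and parameters of norm at most $D$, they showed that SGD on the Huber loss has excess risk $O(D(D+\sigma)/(\beta\sqrt T))$.

In this paper we find the optimal rate for a general covariance matrix. Our contributions are the following (see Table~\ref{tab}).
\begin{itemize}
\item \textbf{Every covariance and every convex set} (Theorem~\ref{thm:main}). Let $s_*(m)$ be the error of regression from $m$ clean, noiseless samples. Let $\rho_*(\gamma)$ be the error of estimating the parameter in Gaussian white noise of level $\gamma$. Both are defined through metric entropy in Section~\ref{sec:form}. Up to factors of $\log(1/\beta)$, the minimax error for Gaussian features is
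\begin{equation}\label{eq:law}
\rho_*\Big(\frac{\sigma+s_*(\beta T)}{\beta\sqrt T}\Big).
\end{equation}
\item \textbf{The dimension-free rate} (Theorems~\ref{thm:trace} and~\ref{thm:adapt}). If $\|w^*\|\le D$ and $\tr\Sigma\le1$, the optimal squared error is of order $D^2/(\beta^{3/2}T)+\sigma D/(\beta\sqrt T)$ whenever this is below $D^2$. There are no logarithmic factors, and the estimator needs to know only $D$.
\item \textbf{A continuum of exponents} (Corollary~\ref{cor:poly} and Section~\ref{sec:ball}). If $\sigma=0$ and the eigenvalues of $\Sigma$ are $j^{-q}$, the effective sample size is $\beta^{(q+2)/(q+1)}T$.
\end{itemize}
These results are information-theoretic. We do not claim that our estimators run in polynomial time.

The lower bound explains \eqref{eq:law}. Gaussian noise of standard deviation $\tau$ puts mass about $\beta$ on an interval of length $\beta\tau$. The adversary sweeps this mass onto the origin, which gives a legal corruption of a noiseless model. A learner who could find the resulting atom would gain a great deal. But suppose that $w^*$ has a component of size about $\beta\tau$ that $\beta T$ exact equations cannot resolve. We show that this component hides the atom, so the learner does no better than under Gaussian noise. The upper bound reverses this argument. We first look for a parameter that fits many samples closely. Either this parameter is accurate, or the corruptions are concentrated enough for sign tests to correct it.

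\subsection*{Related Work}

Recovery from grossly corrupted linear measurements was studied by \citet{CT}. Consistent estimators against an oblivious adversary were developed by \citet{Tsak}, \citet{Bhatia}, \citet{Sug}, \citet{PF} and \citet{DNS}. \citet{DLN} treat sparse regression, and \citet{DKPT} treat generalized linear models with general bounded features. \citet{CD} prove lower bounds for designs that are not well spread, and we borrow their two-sided geometric corruptions. Related recent work concerns feature-dependent corruptions \citep{DGKPX} and heteroskedastic noise \citep{CS}.

\paragraph{The closest lower bound.} \citet{DGKLP} show that efficient statistical query algorithms for the noiseless isotropic problem need the equivalent of $\tilde\Omega(\sqrt d/\beta^2)$ samples. They use discrete Gaussian corruptions to imitate Gaussian noise for a computationally bounded learner. Our corruptions have a single atom and must fool an unbounded learner. Their result suggests that exponents below $2$ cannot be attained efficiently. To our knowledge, minimax rates with an exponent strictly between $1$ and $2$ have not appeared before in this model.

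\paragraph{Techniques.} Rates in terms of local entropy, and estimators built from tests, go back to \citet{LeCam} and \citet{Birge}. See \citet{Mendelson} for random-design regression and \citet{Neykov} for convex constraints. Our first phase is a consensus estimator in the spirit of \citet{FB} and \citet{Rou}. The lower bound uses a truncated second moment, as in \citet{RXZ}, a superposition of packings at geometric scales, as in \citet{DIPW}, and an energy integral, as in \citet{Kaufman}. The adaptive estimator uses the Gaussian PAC-Bayes argument of \citet{LST}.

\begin{table}[t]
\centering\small
\begin{tabular}{||llll||}
\hline
Paper & Features & Regime & Squared error\\
\hline\hline
\citet{DNS} & Gaussian & $T\gtrsim d/\beta^2$ & $\Theta\big(\sigma^2d/(\beta^2T)\big)$\\[.6ex]
see \citet{DGKLP} & Gaussian & $T\gtrsim d/\beta$, $\sigma=0$ & $0$\\[.6ex]
\citet{NWL} & $\|x\|\le1$ & any $d$ & $O\big(\frac{D^2}{\beta\sqrt T}+\frac{\sigma D}{\beta\sqrt T}\big)$\\[1ex]
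This paper & log-concave, $\tr\Sigma\le1$ & any $d$ & $\Theta\big(\frac{D^2}{\beta^{3/2}T}+\frac{\sigma D}{\beta\sqrt T}\big)$\\[1ex]
\hline
\end{tabular}
\caption{Rates for centered features, with $\beta=1-\alpha$. The last two rows assume $\|w^*\|\le D$ and are capped at $D^2$.}\label{tab}
\end{table}

\section{Problem Formulation}\label{sec:form}

The learner receives $T$ independent samples $(x_i,y_i)$ from the following model.
\begin{model}\label{mdl}
$\qquad y=\inn{w^*,x}+\epsilon+b$.
\end{model}
The features $x\in\R^d$, the noise $\epsilon$ and the corruption $b$ are independent. The parameter $w^*$ lies in a known compact convex set $\cW\subset\R^d$.

\begin{assumption}[Noise and Corruptions]\label{as:noise}
$\E\epsilon=0$, $\E\epsilon^2\le\sigma^2$ and $\PP(b=0)\ge\beta>0$. The laws of $\epsilon$ and $b$ are otherwise arbitrary and unknown.
\end{assumption}

Let $\Sigma$ be the covariance matrix of $x$, which may be singular, and let $\sn v^2:=v^\top\Sigma v$.

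\begin{assumption}[Regular Features]\label{as:x}
$\E x=0$, and whenever $\sn v=1$, the variable $\inn{v,x}$ has a density bounded by $L(1+|u|)^{-4}$ at every $u\in\R$.
\end{assumption}

A log-concave density on $\R$ with mean $0$ and variance $1$ is at most $Ce^{-c|u|}$. Hence all centered log-concave features, including Gaussian ones, are regular with an absolute constant $L$. \citet{NWL} showed that prediction may be impossible without centering. The next example shows that some anti-concentration is needed to obtain an exponent below $2$. It uses a consequence of Hoeffding's lemma:
\begin{equation}\label{eq:kl}
|\log(dP/dP')|\le a\quad\Longrightarrow\quad \mathrm{KL}(P\|P')\le a^2/2 .
\end{equation}

\begin{example}\label{ex}
Let $\beta\le1/2$, and let $G_\beta$ be the integer variable with $\PP(G_\beta=k)=\beta(\frac{1-\beta}{1+\beta})^{|k|}$. Adjacent probabilities have ratio at most $1+4\beta$. Take $\epsilon=0$ and $b=DG_\beta$. Let $x\in\R$ be a random sign with probability $p$ and zero otherwise. By \eqref{eq:kl}, the samples under $w^*=0$ and $w^*=D$ have divergence at most $8p\beta^2T$. With $p=\min\{1,1/(100\beta^2T)\}$, every learner has squared error at least $pD^2/4$ with probability at least $0.4$ in one of the two cases.
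\end{example}

\paragraph{Minimax error.} The excess risk of $w$ on clean data, for the loss $\frac12(\inn{w,x}-y)^2$, is $\frac12\sn{w-w^*}^2$. For $x\sim N(0,\Sigma)$, let $\M$ be the infimum of all $r$ for which some estimator satisfies
\[
\PP\big(\sn{\hat w-w^*}>r\big)\le1/4
\]
for every $w^*\in\cW$ and all laws allowed by Assumption~\ref{as:noise}.

\paragraph{Additional definitions and notation.} Distances and diameters refer to $\sn\cdot$. The \emph{local entropy} $H(r)$ is the logarithm of the largest size of a subset of $\cW$ whose pairwise distances lie in $[r,4r]$. With $\sup\emptyset=0$, define
\[
s_*(m):=\sup\{r>0: H(r)\ge m\},\qquad \rho_*(\gamma):=\sup\{r>0: r^2\le\gamma^2H(r)\}.
\]
We write $\ell:=1+\lceil\log_2(1/\beta)\rceil$. The residual of $w$ is $R(w):=y-\inn{w,x}$, and $R_i(w)$ is its value on sample $i$. A set is $r$-separated if its pairwise distances are at least $r$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L$ and may change from line to line.

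\begin{lemma}\label{lem:H}
$H$ is nonincreasing. It is zero if $r$ exceeds the diameter of $\cW$, and at least $\log2$ otherwise. An $r$-separated subset of $\cW$ of diameter at most $2^nr$ has at most $\exp\big(\sum_{j=0}^nH(2^jr)\big)$ points. Finally, $\rho_*(\gamma)\le\rho_*(\lambda\gamma)\le\lambda\rho_*(\gamma)$ for $\lambda\ge1$.
\end{lemma}
\begin{proof}
The first two claims follow by contracting a subset towards one of its points, which keeps it in $\cW$. For the third, call the set $\cN_0$, and let $\cN_{j+1}$ be a maximal $2^{j+1}r$-separated subset of $\cN_j$. Assign each point of $\cN_j$ to a nearest point of $\cN_{j+1}$. Each cluster has pairwise distances in $[2^jr,2^{j+2}r]$, so $|\cN_j|\le e^{H(2^jr)}|\cN_{j+1}|$. Also $|\cN_{n+1}|=1$. For the last claim, $r^2\le\lambda^2\gamma^2H(r)$ implies $(r/\lambda)^2\le\gamma^2H(r/\lambda)$.
\end{proof}

\section{Noise Concentration for Robust Regression}\label{sec:Q}

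Our upper bounds depend on the total noise $z:=\epsilon+b$ through its concentration function
\[
Q(r):=\sup_{a\in\R}\PP(|z-a|\le r).
\]
The learner benefits whether $Q(r)$ is small or large. If it is small, a parameter at distance $r$ from $w^*$ fits few samples closely.

\begin{lemma}\label{lem:Q}
Under Assumptions~\ref{as:noise} and~\ref{as:x} the following hold.
\begin{enumerate}
\item[(a)] $Q(r)/r\ge Q(r')/(2r')$ for $0<r\le r'$.
\item[(b)] $Q(r)\ge\beta r/(6s)$ if $s\ge\sigma$ and $0<r\le2s$.
\item[(c)] $\E(1+|z-a|/r)^{-3/2}\le6Q(r)$ for all $a\in\R$ and $r>0$.
\item[(d)] If $r=\sn{w-w^*}>0$, then $R(w)$ has a density bounded by $6LQ(r)/r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), cover an interval of radius $r'$ by $\lceil r'/r\rceil$ intervals of radius $r$. Chebyshev's inequality gives $Q(2s)\ge3\beta/4$, and then (a) gives (b). The expectation in (c) is at most $2Q(r)\sum_{j\ge1}j^{-3/2}$. For (d), the density of $z+\inn{w^*-w,x}$ at $a$ is at most $(L/r)\E(1+|z-a|/r)^{-4}$, and we apply (c).
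\end{proof}

If instead $Q(r)$ is large, a sign test rejects such a parameter. For $u,w\in\cW$ at positive distance, define
\[
G(a):=\Cov\Big(\one\{\inn{u-w,x}>0\},\ \one\{R(\tfrac{u+w}2)>a\}\Big),\qquad S(u,w):=\sup_aG(a)+\inf_aG(a).
\]
Let $\hat S(u,w)$ be the same quantity under the empirical distribution. Almost surely $\hat S(w,u)=-\hat S(u,w)$.

\begin{lemma}\label{lem:test}
There are constants $K\ge4$ and $c_1>0$ such that $S(u,w)\ge c_1Q(\Delta)$ whenever $\Delta:=\sn{u-w}\ge K\sn{u-w^*}$. Moreover, $\PP\big(|\hat S(u,w)-S(u,w)|>6\eta\big)\le4e^{-2T\eta^2}$ for all $\eta>0$.
\end{lemma}
\begin{proof}
Put $g=\inn{u-w,x}$, $\zeta=\inn{w^*-u,x}$ and $\xi=g/2+\zeta$, so that $R(\frac{u+w}2)=z+\xi$. Then $G(a)=\E\,\Gamma(a-z)$, where $\Gamma(v):=\Cov(\one\{g>0\},\one\{\xi>v\})$. We compare $\Gamma$ with
\[
\Gamma_0(v):=\Cov(\one\{\xi>0\},\one\{\xi>v\})=\PP(\xi>\max\{v,0\})\,\PP(\xi\le\min\{v,0\})\ge0 .
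\]
The variable $\xi$ is centered, has standard deviation in $[\Delta/4,\Delta]$, and has density at most $4L/\Delta$. Hence $\E\xi_+=\E\xi_-\ge c\Delta$. By Cauchy--Schwarz, each sign of $\xi$ has probability at least $c$. The density bound then gives $\Gamma_0(v)\ge c$ for $|v|\le c\Delta$.

The signs of $g$ and $\xi$ differ only if $|g|\le2|\zeta|$. This has probability at most
\[
\PP\big(|g|\le\Delta/\sqrt K\big)+\PP\big(2|\zeta|\ge\Delta/\sqrt K\big)\le2L/\sqrt K+4/K .
\]
Also $\Var\one\{\xi>v\}\le\PP(|\xi|\ge|v|)\le C(1+|v|/\Delta)^{-3}$. By Cauchy--Schwarz,
\[
|\Gamma(v)-\Gamma_0(v)|\le CK^{-1/4}(1+|v|/\Delta)^{-3/2}.
\]
Lemma~\ref{lem:Q}(a,c) now gives $\inf G\ge-CK^{-1/4}Q(\Delta)$ and $\sup G\ge(c-CK^{-1/4})Q(\Delta)$. Taking $K$ large proves the first claim.

For the second, apply the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} to $\PP(z+\xi>a)$ and to $\PP(g>0,\,z+\xi>a)$. With probability at least $1-4e^{-2T\eta^2}$, both are estimated within $\eta$ for all $a\ge-\infty$. Then $G$ is estimated within $3\eta$.
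\end{proof}

\section{The General Convex Set Case}\label{sec:general}

This section proves our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for every $d$, $\Sigma\succeq0$, compact convex $\cW$, $\sigma\ge0$, $\beta\in(0,1]$ and $T\ge1$,
\[
c\,\rho_*\Big(\frac{\sigma+s_*(C\beta T)/\ell}{\beta\sqrt T}\Big)\ \le\ \M\ \le\ C\,\rho_*\Big(\frac{\sigma+s_*(c\beta T/\ell)}{\beta\sqrt T}\Big).
\]
The upper bound holds for all regular features, with constants depending on $L$. The lower bound holds even if the laws of $\epsilon$ and $b$ are symmetric and known to the learner.
\end{theorem}

The definitions give $\rho_*(s_*(m)/\sqrt m)=s_*(m)$. So the case $\beta=1$, $\sigma=0$ justifies calling $s_*$ the error of noiseless regression.

\subsection{An Error Bound for Regular Features}

Algorithm~\ref{alg:net} uses one phase for each of the two lemmas of Section~\ref{sec:Q}. Its constant is $c_3:=c_1c_2/8$, where $c_2$ comes from the next lemma.

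\begin{algorithm}[tb]
\caption{Consensus followed by sign tests}\label{alg:net}
\begin{algorithmic}
\State {\bfseries Input:} $\cW$, $\Sigma$, $\beta$, and scales $s,\rho>0$
\State Fix a maximal $s$-separated set $\cN_s\subset\cW$ and a maximal $\rho$-separated set $\cN_\rho\subset\cW$
\State {\bfseries Phase 1:} let $w_1\in\cN_s$ maximize $\#\{i:|R_i(w)|\le4s\}$
\State {\bfseries Phase 2:} for $u,w\in\cN_\rho$, say that $u$ \emph{refutes} $w$ if
\State \qquad $\sn{u-w}\ge K\rho$ \ and \ $\hat S(u,w)\ge c_3\beta\sn{u-w}/s$
\State {\bfseries Return:} an unrefuted $\hat w\in\cN_\rho$ closest to $w_1$ (or $w_1$ if there is none)
\end{algorithmic}
\end{algorithm}

The first phase need not be accurate. However, its error certifies that the noise is concentrated.

\begin{lemma}\label{lem:phase1}
There are constants $c_0,c_2>0$ such that the following holds. If $s>0$, $s\ge\sigma$ and
\begin{equation}\label{eq:s}
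\sum_{j=0}^{\ell-1}H(2^js)\le c_0\beta T,
\end{equation}
then with probability at least $0.95$ the error $r_1:=\sn{w_1-w^*}$ satisfies $Q(r_1)\ge c_2\beta r_1/s$.
\end{lemma}
\begin{proof}
We take $c_2\le1/6$. If $H(s)=0$, then $r_1<s$ and Lemma~\ref{lem:Q}(b) applies. Otherwise $\beta T\ge(\log2)/c_0$, which is as large as we wish.

Some point of $\cN_s$ is within distance $s$ of $w^*$. By Chebyshev's inequality, its residual lies in $[-4s,4s]$ with probability at least $9\beta/16$. So its count is at least $\beta T/4$, except with probability $e^{-\beta T/16}$.

Call $w\in\cN_s$ \emph{bad} if $r=\sn{w-w^*}$ satisfies $Q(r)<c_2\beta r/s$. Let $j\ge0$ be the least integer with $r\le2^js/\beta$. By Lemma~\ref{lem:Q}(d) and $Q\le1$, a bad $w$ has
\[
p:=\PP(|R(w)|\le4s)\le48L\beta\min\{c_2,2^{1-j}\}\le48L\beta\sqrt{2c_2}\,2^{-j/2}.
\]
For small $c_2$, its count reaches $\beta T/4$ with probability at most $(4ep/\beta)^{\beta T/4}\le2^{-(j+1)\beta T/8}$. The points with a given $j$ form a set of diameter at most $2^{j+\ell}s$. By Lemma~\ref{lem:H} and \eqref{eq:s}, there are at most $e^{(j+2)c_0\beta T}$ of them. For small $c_0$, a union bound over these points and over $j$ shows that $w_1$ is bad with probability at most $0.05$.
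\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:noise} and~\ref{as:x} hold, and let $c_0$ be small enough. Suppose that $s\ge\sigma$ satisfies \eqref{eq:s} and that $H(\rho)\le c_0\beta^2T\rho^2/s^2$. Then the output of Algorithm~\ref{alg:net} satisfies $\sn{\hat w-w^*}\le(K+1)\rho$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
If $H(\rho)=0$, every point of $\cW$ is accurate enough. Otherwise $n:=\beta^2T\rho^2/s^2\ge(\log2)/c_0$. Fix $u\in\cN_\rho$ within distance $\rho$ of $w^*$, and consider the event
\begin{equation}\label{eq:event}
|\hat S(u,w)-S(u,w)|\le\frac{c_3\beta}{2s}\sn{u-w}\qquad\text{for all }w\in\cN_\rho\setminus\{u\}.
\end{equation}
At most $e^{(j+3)c_0n}$ points of $\cN_\rho$ have $2^j\rho\le\sn{u-w}<2^{j+1}\rho$. By Lemma~\ref{lem:test}, the event fails with probability at most $\sum_{j\ge0}4\exp((j+3)c_0n-c4^jn)\le0.05$.

Assume \eqref{eq:event} and the conclusion of Lemma~\ref{lem:phase1}. Whenever $\sn{u-w}\ge K\rho$ we have $S(u,w)\ge0$. Since $\hat S$ is antisymmetric, no point refutes $u$. Hence $\sn{\hat w-w_1}\le\sn{u-w_1}\le r_1+\rho$, and so $\Delta:=\sn{\hat w-u}\le2r_1+2\rho$.

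Suppose that $\Delta\ge K\rho$. Then $\Delta\le4r_1$. Lemma~\ref{lem:Q}(a) and the monotonicity of $Q$ give $Q(\Delta)\ge c_2\beta\Delta/(4s)$. By Lemma~\ref{lem:test}, $S(u,\hat w)\ge2c_3\beta\Delta/s$. Then $u$ refutes $\hat w$ by \eqref{eq:event}, a contradiction.
\end{proof}

\subsection{A Lower Bound Without Measurement Noise}

\begin{theorem}\label{thm:lower}
There are absolute constants $C_*\ge1$ and $c>0$ with the following property. Suppose that $0<\rho\le t/\beta$ and
\[
\text{\rm(A)}\ \ H(\rho)\ge C_*\beta^2T\rho^2/t^2,\qquad\qquad \text{\rm(B)}\ \ H(r)\ge C_*\beta T\,e^{-r/t}\ \text{ for all }0<r\le\rho .
\]
Then $\M\ge c\rho$, even when $\sigma=0$.
\end{theorem}

Condition (A) says that error $\rho$ would be unavoidable under Gaussian noise of standard deviation $t/\beta$. Condition (B) provides enough entropy at small scales to hide an atom of mass $\beta$ inside that noise.

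\paragraph{The adversary.} Let $\phi_\tau$ be the $N(0,\tau^2)$ density and let $\sinc(v)=\sin(\pi v)/(\pi v)$. For $\beta\le1/2$ and $\theta>0$, set $\tau:=\theta/(2\sqrt{2\pi}\beta)$, so that $\theta\phi_\tau(0)=2\beta$. The law of $b$ is
\begin{equation}\label{eq:B}
B:=Z^{-1}\,\phi_\tau\cdot(1+h),\qquad h:=\theta\delta_0-\sinc(\cdot/\theta),
\end{equation}
where $Z$ normalizes. This measure is nonnegative because $\sinc\le1$. The perturbation $h$ has no low frequencies: its Fourier transform is $\theta\one\{|\omega|>\pi/\theta\}$. In particular
\[
Z=1+\frac\theta{2\pi}\int_{|\omega|>\pi/\theta}e^{-\tau^2\omega^2/2}\,d\omega\in[1,1+2\beta],
\]
so $B(\{0\})=2\beta/Z\in[\beta,2\beta]$.

The next lemma compares the resulting samples with pure noise. Let $P_0$ be the law of $T$ samples in which $y\sim N(0,\tau^2)$ is independent of $x\sim N(0,\Sigma)$. For a finite measure $P$, write $\chi(P):=\int(dP/dP_0)^2\,dP_0$, with $\chi(P)=\infty$ if there is no density. Define the decreasing function
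\[
\kappa(v):=\log(e/v)\ \text{ for }v<1,\qquad \kappa(v):=e^{-v^2}\ \text{ for }v\ge1 .
\]

\begin{lemma}\label{lem:chi}
Let $\pi$ be a prior supported on $\{\sn w\le A\}$, where $A\le\tau/2$. Let $w,w'$ be independent draws from $\pi$, and put $\Delta=\sn{w-w'}$. Consider Model~\ref{mdl} with $w^*\sim\pi$, Gaussian features and $\epsilon=0$. There is an absolute constant $C_1$ such that:
\begin{enumerate}
\item[(a)] If $b\sim B$, and $P$ is the part of the law of the sample that comes from the event $\#\{i:b_i=0\}\le20\beta T$, then
\[
\chi(P)\le e^{4TA^2/\tau^2}\,\E\exp\big(C_1\beta T\,\kappa(\Delta/\theta)\big).
\]
\item[(b)] If $b=0$, $\tau\ge2A$ is arbitrary and $P$ is the law of the sample, then $\chi(P)\le\E(C_1\tau/\Delta)^T$.
\end{enumerate}
\end{lemma}

The proof is a Fourier computation, given in Appendix~\ref{app}. We also need a packing. If $H(\rho)>0$, there is a set $\cU\subset\cW$ such that
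\begin{equation}\label{eq:U}
N:=|\cU|=\max\{e^{H(\rho)},100\},\quad\text{and all pairwise distances in $\cU$ lie in }[\rho/100,4\rho].
\end{equation}
Take either the set that defines $H(\rho)$ or $100$ equally spaced points on a segment of length $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Reductions.} If $t>\rho$, then (B) gives $H(\rho)\ge C_*\beta T/e$. Both conditions then hold with $t=\rho$ and $C_*/e$ in place of $C_*$. So we may assume $t\le\rho$. Both conditions persist when $\rho$ decreases. Let $\beta_0=10^{-7}$. After decreasing $\rho$ by a factor of at most $1/\beta_0$, we are in one of two cases:
\[
\text{(I)}\ \ \beta\le\beta_0\ \text{ and }\ t\le\rho\le\beta_0t/\beta,\qquad\qquad\text{(II)}\ \ \beta>\beta_0\ \text{ and }\ \rho=t .
\]

\emph{The prior.} Let $\mu=10^{-4}$, and let $J\ge0$ be the largest integer with $81^Jt\le\rho$. For each integer $j\le J$, put $r_j:=81^{\max\{j,0\}}t$ and $H_j:=H(r_j)$. By (B) we have $H_j>0$, and hence $H_j\ge\log2$. Let $v_j$ be uniform on a set of $e^{H_j}$ points of $\cW$ with pairwise distances in $[r_j,4r_j]$. Let $u$ be uniform on the set $\cU$ of \eqref{eq:U}. Draw all of these independently and set
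\[
w^*:=\tfrac12u+\sum_{j\le J}\mu9^{-|j|}v_j+\lambda w_0 .
\]
Here $w_0\in\cW$ is fixed, and $\lambda\ge0$ makes the weights sum to one. Thus $w^*\in\cW$.

Distinct values of the $j$-th summand are at distance between $\mu9^jt$ and $4\mu9^jt$. So the sum over $j$ ranges over a set of diameter at most $4.5\mu9^Jt<\rho/1000$. This has three consequences.
\begin{itemize}
\item Parameters with different $u$ are at distance at least $\rho/250$. An estimate with error below $\rho/500$ therefore identifies $u$.
\item The support of the prior has diameter at most $3\rho$. After subtracting a known linear function from the labels, we may assume $\sn{w^*}\le A:=3\rho$.
\item Take two independent draws with the same $u$, and let $j$ be the largest level at which they differ. It exists almost surely. Their distance is $\Delta\ge\mu9^jt/2$, and a given $j$ has probability at most $e^{-E_j}$, where $E_j:=\sum_{j<i\le J}H_i\ge(J-j)\log2$.
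\end{itemize}
Let $P_u$ be the measure of Lemma~\ref{lem:chi} for the prior conditioned on $u$. We show in both cases that
\begin{equation}\label{eq:chi}
\chi(P_u)\le4N^{1/4}.
\end{equation}

\emph{Case (I).} Use the adversary \eqref{eq:B} with $\theta=\mu t/18$. The bound $\rho\le\beta_0t/\beta$ gives $A\le\tau/2$. For large $C_*$, condition (A) gives $e^{4TA^2/\tau^2}\le N^{1/8}$. At level $j$ we have $\Delta/\theta\ge9^{j+1}$, and condition (B) gives
\[
C_1\beta T\,\kappa(9^{j+1})\le
\begin{cases}
C_1\beta Te^{-\rho/t}\le H(\rho)/8, & j=J,\\
C_1\beta Te^{-r_{j+1}/t}\le H_{j+1}/2\le E_j/2, & -1\le j<J,\\
3C_1\beta T|j|\le|j|H(t)/2\le E_j/2, & j\le-2 .
\end{cases}
\]
Therefore
\[
\E\exp\big(C_1\beta T\kappa(\Delta/\theta)\big)\le N^{1/8}+\sum_{n\ge1}2^{-n/2}\le4N^{1/8},
\]
and Lemma~\ref{lem:chi}(a) yields \eqref{eq:chi}. By Markov's inequality, the event discarded in the definition of $P_u$ has probability at most $1/10$.

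\emph{Case (II).} Take $b=0$ and $\tau=6\rho$. Now $J=0$ and $H(t)\ge C_*\beta_0T/e$. For large $C_*$, Lemma~\ref{lem:chi}(b) gives
\[
\chi(P_u)\le C^T\sum_{n\ge0}9^{nT}e^{-nH(t)}\le2C^T\le4N^{1/4}.
\]

\emph{Conclusion.} Fix an estimator, conditioning on its internal randomness if it has any. Let $F_u$ be the event that it points to $u$. These events are disjoint. By Cauchy--Schwarz, the probability of identifying $u$ is at most
\[
\frac1{10}+\frac1N\sum_{u\in\cU}\sqrt{\chi(P_u)P_0(F_u)}\le\frac1{10}+2N^{-3/8}<\frac12 .
\]
Hence $\M\ge\rho/500$.
\end{proof}

\subsection{Measurement Noise and the Minimax Rate}

The contribution of $\sigma$ follows from a standard argument.

\begin{lemma}\label{lem:noise}
If $\sigma>0$ and $H(\rho)\ge512\beta^2T\rho^2/\sigma^2$, then $\M\ge\rho/200$.
\end{lemma}
\begin{proof}
If $\beta\le1/2$, let $b=\sigma G_\beta$ as in Example~\ref{ex}, and let $\epsilon$ have the triangular density on $[-\sigma,\sigma]$. The density of $\epsilon+b$ then interpolates linearly between the values $\PP(G_\beta=k)/\sigma$. If $\beta>1/2$, let $b=0$ and let $\epsilon$ be Laplace with variance $\sigma^2$. In both cases the log-density of $\epsilon+b$ is $(4\beta/\sigma)$-Lipschitz. Apply \eqref{eq:kl} conditionally on $x$. The samples under any two points of $\cU$ then have divergence at most $128\beta^2T\rho^2/\sigma^2\le\frac14\log N$. By Fano's inequality, a uniform point of $\cU$ is misidentified with probability at least $1/2$.
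\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the last claim of Lemma~\ref{lem:H} to move constants out of $\rho_*$.

For the upper bound, Theorem~\ref{thm:upper} applies to every $s>\sigma+s_*(c_0\beta T/\ell)$ and every $\rho>\rho_*(s/(\beta\sqrt{c_0T}))$. Let $s$ and $\rho$ decrease to these limits. If $s\to0$ then $\rho\to0$, because $H\le d\log9$.

For the lower bound, Lemma~\ref{lem:noise} gives $\M\ge c\rho_*(\sigma/(\beta\sqrt T))$. Put $s:=s_*(C_*\beta T)/2$ and $t:=s/\ell$. It remains to show that $\M\ge c\rho_*(t/(\beta\sqrt T))$, and we may assume $s>0$. Let $\rho>0$ satisfy (A). If $\rho\le2s$, then $\rho\le4t/\beta$, since $\ell\le2/\beta$. If $\rho>2s$, then $H(\rho)<C_*\beta T$, and (A) gives $\rho\le t/\sqrt\beta$. So $\rho/4\le t/\beta$, and $\rho/4$ also satisfies (A).

Condition (B) holds for $r\le s$ because $H(r)\ge C_*\beta T$ there. For $s<r\le\rho$, we have $H(r)\ge H(\rho)\ge C_*\beta^2T$ and $e^{-r/t}\le e^{-\ell}\le\beta$, so it holds there too. Theorem~\ref{thm:lower} gives $\M\ge c\rho/4$. Now take the supremum over $\rho$.
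\end{proof}

When the entropy grows polynomially, the logarithms disappear.

\begin{corollary}\label{cor:poly}
Let $\sigma=0$, let $p,a,r_0>0$, and put $n:=\beta^{(2p+2)/(p+2)}T$. Suppose that $H(r)\le(r_0/r)^p$ for all $r$, and that $H(r)\ge\min\{a(r_0/r)^p,C_*\beta T\}$ for $r\le ar_0n^{-1/p}$. Then $\M\asymp r_0n^{-1/p}$, with constants depending only on $p$ and $a$.
\end{corollary}
\begin{proof}
Set $s=t=\lambda r_0(\beta T)^{-1/p}$ and $\rho=\lambda r_0n^{-1/p}$. Then $\rho/t=\beta^{-1/(p+2)}$ and $\beta^2T\rho^2/t^2=n\le\beta T$. For a large constant $\lambda$, Theorem~\ref{thm:upper} applies, since the sum in \eqref{eq:s} is dominated by a geometric series. For a small constant $\lambda$, Theorem~\ref{thm:lower} applies, since $(t/r)^p\ge c_pe^{-r/t}$.
\end{proof}

\section{The Euclidean Ball Case}\label{sec:ball}

We now take $\cW=\{w:\|w\|\le D\}$, the parameter set of \citet{NWL}.

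\subsection{A Given Covariance Matrix}

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma$, padded with zeros, and let $k(r):=\#\{j:D\sqrt{\lambda_j}\ge r\}$.

\begin{lemma}\label{lem:ell}
$k(2r)\log2\le H(r)\le3k(r/4)$.
\end{lemma}
\begin{proof}
The ellipsoid $\Sigma^{1/2}\cW$ contains a ball of radius $2r$ and dimension $k(2r)$. By comparing volumes, this ball has an $r$-separated subset of size at least $2^{k(2r)}$. Conversely, projecting onto the top $k(r/4)$ eigenvectors moves each point by at most $r/4$. A set counted by $H(r)$ becomes $r/2$-separated with diameter at most $4r$. So it has at most $17^{k(r/4)}$ points.
\end{proof}

It follows that $\frac12D\sqrt{\lambda_{\lceil2m\rceil}}\le s_*(m)\le4D\sqrt{\lambda_{\lceil m/3\rceil}}$ and $\rho_*(\gamma)^2\asymp\max_k\min\{D^2\lambda_k,k\gamma^2\}$. Define
\[
\mathcal E(v):=\max_{k\ge1}\min\Big\{D^2\lambda_k,\ \frac{k\,(\sigma^2+D^2v)}{\beta^2T}\Big\}.
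\]
Then Theorem~\ref{thm:main} becomes, for every $\Sigma$,
\[
c\,\mathcal E\big(\lambda_{\lceil C\beta T\rceil}/\ell^2\big)\le\M^2\le C\,\mathcal E\big(\lambda_{\lceil c\beta T/\ell\rceil}\big).
\]
In words, the eigenvalue of index about $\beta T$ adds to the noise variance.

For $\lambda_j=j^{-q}$ with $q>0$, Corollary~\ref{cor:poly} applies with $p=2/q$. If $\sigma=0$, $d\ge2C_*\beta T$ and $\beta^{(q+2)/(q+1)}T\ge1$, then
\[
\M^2\asymp D^2\big(\beta^{(q+2)/(q+1)}\,T\big)^{-q},
\]
with constants depending only on $q$. The exponent $(q+2)/(q+1)$ takes every value in $(1,2)$.

\subsection{Covariance Matrices of Bounded Trace}

\begin{theorem}\label{thm:trace}
Let
\[
\mathcal R:=\min\Big\{D^2,\ \frac{D^2}{\beta^{3/2}T}+\frac{\sigma D}{\beta\sqrt T}\Big\}.
\]
For all regular features with $\tr\Sigma\le1$, Algorithm~\ref{alg:net} with suitable scales achieves $\sn{\hat w-w^*}^2\le C\mathcal R$ with probability at least $0.9$. Conversely, for all $D,\sigma,\beta,T$ there are $d$ and $\Sigma$ with $\tr\Sigma\le1$ such that $\M^2\ge c\mathcal R$.
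\end{theorem}
\begin{proof}
Since $k(r)\le D^2/r^2$, Lemma~\ref{lem:ell} gives $H(r)\le48D^2/r^2$. Apply Theorem~\ref{thm:upper} with $s=\sigma+CD/\sqrt{\beta T}$ and $\rho^2=CDs/(\beta\sqrt T)$. The error is also at most $2D$. This proves the upper bound.

For the lower bound we treat the two terms separately. If $\sigma>0$, take $d=\lceil14\beta\sqrt TD/\sigma\rceil$, $\Sigma=I/d$ and $\rho=D/(2\sqrt d)$. Then $H(\rho)\ge d\log2$, and Lemma~\ref{lem:noise} gives $\M^2\ge c\min\{D^2,\sigma D/(\beta\sqrt T)\}$.

For the other term we may assume $\beta^{3/2}T\ge1$, because increasing $T$ to $\lceil\beta^{-3/2}\rceil$ only helps the learner. Put $n=\lceil15C_*\beta^{3/2}T\rceil$ and $m=\lceil2C_*\beta T\rceil$. Let $\Sigma$ have $n$ eigenvalues equal to $1/(2n)$, together with the eigenvalues
\[
\frac{\log^2(em/j)}{10m},\qquad j=1,\dots,m .
\]
Its trace is at most $1$, since $\int_0^1\log^2(e/u)\,du=5$. Set $\rho^2=D^2/(8n)$ and $t^2=D^2/(40m)$. Then $\rho^2/t^2=5m/n\le\beta^{-1/2}$, so $\rho\le t/\beta$. Also $H(\rho)\ge n\log2$, which gives (A). For $r\le\rho$ we have $k(2r)\ge n+\lfloor me^{-r/t}\rfloor\ge me^{-r/t}$, which gives (B). Theorem~\ref{thm:lower} yields $\M^2\ge cD^2/(\beta^{3/2}T)$.
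\end{proof}

A learner who is told which labels are clean can apply the case $\beta=1$ to about $\beta T$ samples. Without noise, this gives squared error $O(D^2/(\beta T))$. Not knowing the locations of the corruptions therefore costs a further factor of $\beta^{-1/2}$ in sample size.

\section{Extension: Adaptivity to $\Sigma$, $\sigma$ and $\alpha$}

Algorithm~\ref{alg:net} needs the covariance matrix, the noise level and the contamination fraction. For the Euclidean ball, Algorithm~\ref{alg:adapt} needs none of them. It keeps the parameters that nearly minimize the $\ell_1$ loss for every intercept. Among these, it picks the one whose residuals are most concentrated near zero. Define
\[
\Lambda(w,a):=\frac1T\sum_{i=1}^T|R_i(w)-a|,\qquad
\Phi_s(w):=\frac1T\sum_{i=1}^T\frac1{\sqrt{1+\|x_i\|^2}}\exp\Big(-\frac{R_i(w)^2}{2s^2(1+\|x_i\|^2)}\Big).
\]

\begin{algorithm}[tb]
\caption{Adaptive estimator for the Euclidean ball}\label{alg:adapt}
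\begin{algorithmic}
\State {\bfseries Input:} $D>0$
\State $\cC:=\{w\in\cW:\ \Lambda(w,a)\le\min_{u\in\cW}\Lambda(u,a)+500D/\sqrt T\ \text{ for all }a\in\R\}$
\State $\Psi_s(w):=\big(\Phi_s(w)-4D^2/(s^2T)\big)/s$
\State Maximize $\Psi_s(w)$ over $w\in\cC$ and $s\in\{D,D/2,D/4,\dots\}$
\State {\bfseries Return:} the maximizing $\hat w$ (or $0$ if $\cC$ is empty)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adapt}
Let Assumptions~\ref{as:noise} and~\ref{as:x} hold with $\tr\Sigma\le1$. Then the output of Algorithm~\ref{alg:adapt} satisfies $\sn{\hat w-w^*}^2\le C\mathcal R$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
Put $s_0:=\sigma+24D/\sqrt{\beta T}$ and $\hat r:=\sn{\hat w-w^*}\le2D$. We may assume $\hat r>0$.

\emph{Step 1: $w^*\in\cC$.} By convexity, for all $u\in\cW$ and $a\in\R$,
\[
\Lambda(w^*,a)-\Lambda(u,a)\le\frac{2D}T\Big\|\sum_i\sign(z_i-a)x_i\Big\|,
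\]
where $\sign(0)=1$. Condition on the $z_i$ and sort the samples by them. The sum equals $X_T-2X_k$ for some $k$, where $X_k$ is the sum of the first $k$ feature vectors. By Doob's inequality, $\E\max_k\|X_T-2X_k\|\le5\sqrt T$. So $w^*\in\cC$ with probability at least $0.98$.

\emph{Step 2: $\Psi$ is a lower confidence bound.} Let $\varphi_u:=\exp(-R(u)^2/(2s^2))\in[0,1]$. Then $\Phi_s(w)$ is the empirical mean of $\varphi_u$, averaged over $u\sim N(w,s^2I)$. Since $e^\varphi\le1+2\varphi$ on $[0,1]$, we have $\E\exp(\sum_i\varphi_u(x_i,y_i)-2T\E\varphi_u)\le1$. Average this over $u\sim N(0,s^2I)$ and apply Markov's inequality. Then change measure to $N(w,s^2I)$ by the Donsker--Varadhan inequality, at a cost of at most $D^2/(2s^2)$. Except with probability $e^{-3.5D^2/s^2}$, we get
\[
s\Psi_s(w)\le2\,\E_{u\sim N(w,s^2I)}\E\varphi_u\qquad\text{for all }w\in\cW .
\]
The exceptional probabilities sum to less than $0.04$ over the grid.

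Let $r=\sn{w-w^*}>0$. If $\sn{u-w}\le r/2$, Lemma~\ref{lem:Q}(a,d) gives $\E\varphi_u\le CsQ(r)/r$. The other values of $u$ have probability at most $\min\{1,2s/r\}$, because $\E\sn{u-w}\le s$. For them, Lemma~\ref{lem:Q}(c) gives $\E\varphi_u\le CQ(s)$. By monotonicity and Lemma~\ref{lem:Q}(a), $Q(s)\min\{1,2s/r\}\le2sQ(r)/r$. Hence
\begin{equation}\label{eq:lcb}
\Psi_s(w)\le CQ(r)/r .
\end{equation}

\emph{Step 3: $Q(\hat r)/\hat r\ge c\beta/s_0$.} If $s_0>D$, this is Lemma~\ref{lem:Q}(b). Otherwise $\beta T\ge24^2$, and the grid contains some $s\in[s_0,2s_0]$. The event $\{b=0,\ |\epsilon|\le2\sigma,\ \|x\|\le2\}$ has probability at least $9\beta/16$. Except with probability $e^{-36}$, it occurs for at least $\beta T/4$ samples. Each of them contributes at least $1/(17T)$ to $\Phi_s(w^*)$. So $\Psi_s(w^*)\ge(\beta/68-\beta/144)/s\ge c\beta/s_0$. Since $w^*\in\cC$, the claim follows from \eqref{eq:lcb} applied to $\hat w$.

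\emph{Step 4: the error.} Let $\rho^2:=C_2Ds_0/(\beta\sqrt T)$. Fix $a$ with $\PP(|z-a|\le\rho/(16L))\ge\frac12Q(\rho/(16L))$, and put $f_w:=|R(w)-a|-|z-a|$. By symmetrization and contraction, the expected uniform deviation of the empirical means of $f_w$ over $w\in\cW$ is at most $8D/\sqrt T$. So with probability at least $0.98$, every $w\in\cC$ satisfies $\E f_w\le900D/\sqrt T$.

Fix $w$ with $r=\sn{w-w^*}\ge\rho$, and let $\xi=\inn{w^*-w,x}$. The density bound gives $\E|\xi|\ge r/(4L)$. The function $v\mapsto\E|v+\xi|-|v|$ is nonnegative by Jensen's inequality, and it is at least $\E|\xi|-2|v|$. Therefore
\[
\E f_w\ge\frac{\rho}{8L}\cdot\frac12Q\Big(\frac\rho{16L}\Big)\ge c\rho^2\,\frac{Q(r)}r .
\]
If $\hat r\ge\rho$, then Step 3 gives $900D/\sqrt T\ge c\rho^2\beta/s_0=cC_2D/\sqrt T$. This is false for large $C_2$. Hence $\hat r^2\le\min\{4D^2,\rho^2\}\le C\mathcal R$.
\end{proof}

\section{Conclusion}

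We characterized the minimax error of Gaussian regression with oblivious corruptions for every covariance matrix and every compact convex parameter set. The part of the parameter that $(1-\alpha)T$ exact equations cannot determine behaves like measurement noise, and the adversary amplifies it by $1/(1-\alpha)$. In the dimension-free setting this produces the exponent $3/2$. Two questions remain. The first is to find the exact logarithmic factors for sets with irregular entropy. The second is to extend the lower bound from Gaussian features to each log-concave distribution.

\begin{thebibliography}{99}\small
\bibitem[Bhatia et~al.(2017)]{Bhatia} K.~Bhatia, P.~Jain, P.~Kamalaruban, and P.~Kar. Consistent robust regression. \emph{NeurIPS}, 2017.
\bibitem[Birg\'e(1983)]{Birge} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.
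\bibitem[Cand\`es and Tao(2005)]{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem[Chen and d'Orsi(2022)]{CD} H.~Chen and T.~d'Orsi. On the well-spread property and its relation to linear regression. \emph{COLT}, 2022.
\bibitem[Compton and Schramm(2026)]{CS} S.~Compton and T.~Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
\bibitem[Diakonikolas et~al.(2023)]{DKPT} I.~Diakonikolas, S.~Karmalkar, J.~Park, and C.~Tzamos. Distribution-independent regression for generalized linear models with oblivious corruptions. \emph{COLT}, 2023.
\bibitem[Diakonikolas et~al.(2025)]{DGKLP} I.~Diakonikolas, C.~Gao, D.~Kane, J.~Lafferty, and A.~Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.
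\bibitem[Diakonikolas et~al.(2026)]{DGKPX} I.~Diakonikolas, C.~Gao, D.~Kane, A.~Pensia, and D.~Xie. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228, 2026.
\bibitem[Do~Ba et~al.(2010)]{DIPW} K.~Do~Ba, P.~Indyk, E.~Price, and D.~Woodruff. Lower bounds for sparse recovery. \emph{SODA}, 2010.
\bibitem[d'Orsi et~al.(2021a)]{DNS} T.~d'Orsi, G.~Novikov, and D.~Steurer. Consistent regression when oblivious outliers overwhelm. \emph{ICML}, 2021.
\bibitem[d'Orsi et~al.(2021b)]{DLN} T.~d'Orsi, C.-H. Liu, R.~Nasser, G.~Novikov, D.~Steurer, and S.~Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. \emph{NeurIPS}, 2021.
\bibitem[Fischler and Bolles(1981)]{FB} M.~Fischler and R.~Bolles. Random sample consensus. \emph{Comm. ACM}, 24, 1981.
\bibitem[Kaufman(1968)]{Kaufman} R.~Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15, 1968.
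\bibitem[Langford and Shawe-Taylor(2002)]{LST} J.~Langford and J.~Shawe-Taylor. PAC-Bayes and margins. \emph{NeurIPS}, 2002.
\bibitem[Le~Cam(1973)]{LeCam} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
\bibitem[Massart(1990)]{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem[Mendelson(2017)]{Mendelson} S.~Mendelson. ``Local'' vs.\ ``global'' parameters: breaking the Gaussian complexity barrier. \emph{Ann. Statist.}, 45, 2017.
\bibitem[Neykov(2023)]{Neykov} M.~Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory}, 69, 2023.
\bibitem[Norman et~al.(2022)]{NWL} T.~Norman, N.~Weinberger, and K.~Y. Levy. Robust linear regression for general feature distribution. arXiv:2202.02080, 2022.
\bibitem[Pesme and Flammarion(2020)]{PF} S.~Pesme and N.~Flammarion. Online robust regression via SGD on the $\ell_1$ loss. \emph{NeurIPS}, 2020.
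\bibitem[Reeves et~al.(2019)]{RXZ} G.~Reeves, J.~Xu, and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}, 2019.
\bibitem[Rousseeuw(1984)]{Rou} P.~Rousseeuw. Least median of squares regression. \emph{J. Amer. Statist. Assoc.}, 79, 1984.
\bibitem[Suggala et~al.(2019)]{Sug} A.~Suggala, K.~Bhatia, P.~Ravikumar, and P.~Jain. Adaptive hard thresholding for near-optimal consistent robust regression. \emph{COLT}, 2019.
\bibitem[Tsakonas et~al.(2014)]{Tsak} E.~Tsakonas, J.~Jald\'en, N.~Sidiropoulos, and B.~Ottersten. Convergence of the Huber regression M-estimate in the presence of dense outliers. \emph{IEEE Signal Process. Lett.}, 21, 2014.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:chi}}\label{app}

After restricting to the range of $\Sigma$ and changing coordinates, we may assume $\Sigma=I$. We prove (a) first.

\paragraph{Smoothing the atom.} For $\eta>0$, put $a:=\theta\phi_\eta$ and $g:=\sinc(\cdot/\theta)*\phi_\eta$. Then $a\ge0$ and $1-g\ge0$. Each $f\in\{a,\,g,\,a-g\}$ can be written as $f(v)=\frac1{2\pi}\int\hat f(\omega)e^{\mathrm i\omega v}\,d\omega$, with $\hat f$ integrable and $|\hat f|\le\theta$. The transform of $g$ vanishes for $|\omega|>\pi/\theta$, and that of $a-g$ vanishes for $|\omega|<\pi/\theta$. Define
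\[
p_\eta:=\E_{w\sim\pi}\Bigg[\prod_{i=1}^T\frac{\phi_\tau(R_i(w))}{\phi_\tau(y_i)}\sum_{|I|\le20\beta T}\ \prod_{i\in I}a(R_i(w))\prod_{i\notin I}\big(1-g(R_i(w))\big)\Bigg],
\]
where $I$ ranges over subsets of $\{1,\dots,T\}$. As $\eta\to0$, the measure $p_\eta P_0$ converges weakly to $Z^TP$, and $Z\ge1$.

Suppose that $\int p_\eta^2\,dP_0\le V$ for all $\eta$. Then $|\int F\,dP|\le\sqrt V\|F\|_{L^2(P_0)}$ for every bounded continuous $F$. By the Riesz representation theorem, $\chi(P)\le V$. It therefore suffices to bound $\int p_\eta^2\,dP_0$ uniformly in $\eta$.

\paragraph{A Gaussian change of measure.} Fix $w\ne w'$, and write $R=R(w)$, $R'=R(w')$, $\xi=\inn{w,x}$ and $\xi'=\inn{w',x}$. We have
\[
\frac{\phi_\tau(R)\phi_\tau(R')}{\phi_\tau(y)}=e^{\xi\xi'/\tau^2}\phi_\tau(y-\xi-\xi').
\]
Multiply by the standard Gaussian density of $x$. The result is a constant $Z_0$ times a centered Gaussian law, whose expectation we denote by $\tilde\E$. Under this law, $x$ has precision matrix $I-(ww'^\top+w'w^\top)/\tau^2$. The subtracted matrix has rank at most $2$ and norm at most $2A^2/\tau^2\le1/2$. Hence $Z_0\le(1-2A^2/\tau^2)^{-1}\le e^{4A^2/\tau^2}$, and $x$ has covariance at least $I/2$.

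Moreover, $R=\tau\gamma+\xi'$ and $R'=\tau\gamma+\xi$, where $\gamma$ is standard normal and independent of $x$. With $\nu=\omega+\omega'$,
\[
\Var(\omega R+\omega'R')\ge\tau^2\nu^2+\tfrac12\|\nu w+\omega(w'-w)\|^2\ge\tfrac12\tau^2\nu^2+\tfrac14\Delta^2\omega^2 .
\]
For $f,f'\in\{a,\,g,\,a-g\}$, Fourier inversion and integration over $\nu$ now give
\begin{equation}\label{eq:fourier}
|\tilde\E f(R)|\le\int|\hat f(\omega)|e^{-\tau^2\omega^2/2}\,d\omega,\qquad
|\tilde\E f(R)f'(R')|\le\frac{\theta}{\tau}\int|\hat f(\omega)|e^{-\Delta^2\omega^2/8}\,d\omega .
\end{equation}
The same bounds hold with $R$ and $R'$ exchanged. Recall that $\theta/\tau=2\sqrt{2\pi}\beta$.

Let $f_{I,i}=a$ for $i\in I$, and $f_{I,i}=1-g$ otherwise. Expanding the square gives
\[
\int p_\eta^2\,dP_0=\E_{w,w'}\big[Z_0^T\,\Xi\big],\qquad
\Xi:=\sum_{|I|,|I'|\le20\beta T}\ \prod_{i=1}^T\tilde\E\big[f_{I,i}(R)f_{I',i}(R')\big].
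\]
All terms of $\Xi$ are nonnegative. We show that $\Xi\le\exp(C_1\beta T\kappa(\Delta/\theta))$.

\paragraph{Distant pairs: $\Delta\ge\theta$.} Drop the constraints on $I$ and $I'$. With $f=a-g$, this gives
\[
\Xi\le\big(\tilde\E[(1+f(R))(1+f(R'))]\big)^T .
\]
The integrals in \eqref{eq:fourier} run only over $|\omega|\ge\pi/\theta$. Since $\theta\le\Delta\le\tau$ and $\pi^2/8>1$, both bounds in \eqref{eq:fourier} are at most $C\beta e^{-\Delta^2/\theta^2}$. So $\Xi\le\exp(C\beta Te^{-\Delta^2/\theta^2})$.

\paragraph{Close pairs: $\Delta<\theta$.} By \eqref{eq:fourier}, $\tilde\E\,a(R)a(R')\le C\beta\theta/\Delta$. The expectation of a single factor $a$ or $g$ is at most $C\beta$ in absolute value. The same is true of any product of two factors that contains $g$, because $\int|\hat g|\le2\pi$. So the other three possible factors in $\Xi$ sum to at most $1+C\beta$. Keeping only the constraint $|I\cap I'|\le20\beta T$, we obtain
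\[
\Xi\le\sum_{n\le20\beta T}\binom Tn\Big(\frac{C\beta\theta}\Delta\Big)^n(1+C\beta)^{T-n}\le\Big(\frac\theta\Delta\Big)^{20\beta T}e^{2C\beta T}.
\]
This proves (a).

\paragraph{No corruptions.} For (b), set $\theta:=1/\phi_\tau(0)=\sqrt{2\pi}\tau$, so that $\phi_\tau\cdot a$ converges weakly to $\delta_0$. In the definition of $p_\eta$, replace the sum by the single term $I=\{1,\dots,T\}$. Then $p_\eta P_0$ converges weakly to $P$. By \eqref{eq:fourier}, $\tilde\E\,a(R)a(R')\le C\tau/\Delta$, and $Z_0\le e$. Hence $\int p_\eta^2\,dP_0\le\E(C_1\tau/\Delta)^T$. \qed

\end{document}
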